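\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hel}{\operatorname{Hel}}

\title{Minimax Regret of Multi-Objective Bandits\\ with Hidden User Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a preference-aware multi-objective bandit, $N$ users share $K$ arms with $D$ objectives. Each pull reveals a reward vector and its inner product with the user's random, hidden preference. Existing regret bounds over $T$ rounds are at least of order $N\sqrt{KT}$, the cost of serving every user in isolation. We show that, for arm sets fixed in advance, the minimax regret is
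\[
\widetilde\Theta\Big(\min\Big\{NT,\ \sqrt{KNT}+N\nu\sqrt{\min\{K,D\}\,T}+N\min\{K,D\}\Big\}\Big),
\]
where $\nu\le 1/2$ is the noise level of the preferences. Thus the arms need to be learned only once for the whole population. The upper bound is attained by a polynomial-time algorithm that does not know $\nu$ and needs no lower bound on the reward variances. The lower bound applies to all algorithms and all horizons. When preferences are revealed after each decision, the same formula holds with $\min\{K,D\}$ replaced by $1$.
\end{abstract}

\section{Introduction}

In a multi-objective multi-armed bandit (MO-MAB), an arm returns a vector of rewards \citep{drugan}. Which vector is best depends on who receives it. Two hotel guests may agree on the scores for price, location and comfort and still choose different hotels. \citet{cao25} formalized this as the \emph{preference-aware} MO-MAB (PAMO-MAB), in which a user's overall rating is the inner product of the reward vector with a personal preference vector. In their main setting the preference is hidden, and the learner sees only the reward vector and the rating.

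Their Theorem~1, with constant regularization and the smallest permitted weight parameter, bounds the regret of the algorithm PRUCB-HP by
\begin{equation}\label{eq:old}
\widetilde O\big(NRD^{2}\sqrt{KT}+N\sqrt{KT}+NKD^4/\sigma^4\big).
\end{equation}
Here $R$ is the sub-Gaussian constant of a preference entry and $\sigma^2$ is a lower bound on the variance of a reward entry. Later, \citet{cao26} saved a factor $\sqrt{\log T}$ by giving the learner ranked queries from the users, with a bound of order $ND^{3/2}\sqrt{KT\log T}$. Appendix~\ref{app:related} discusses other related work.

Both bounds charge every user for every arm. Yet regret $\widetilde O(N\sqrt{KT})$ is already obtained by discarding the reward vectors and running one sleeping-bandit algorithm per user on the ratings \citep{kleinberg}. In the other direction, the regret lower bounds in those two papers concern only algorithms that ignore preferences or learn them from queries alone. This leaves two questions: \emph{(1) how much regret can be saved by sharing reward vectors among users? (2) what does it cost to have the preferences hidden?}

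We answer both up to logarithmic factors. Write $K\wedge D=\min\{K,D\}$.
\begin{itemize}
\item We give a polynomial-time algorithm with regret
\[
\widetilde O\Big(\sqrt{KNT}+\sqrt{(K\wedge D)T}\,\sum_{n=1}^N\nu_n+N(K\wedge D)\Big),
\]
where $\nu_n$ is the unknown noise level of user $n$ (Theorem~\ref{thm:upper}). Under the assumptions behind \eqref{eq:old}, $\nu_n^2\le\min\{R,DR^2\}$. For constant $R$ and $K,T\ge D$, $N\ge K/D$, the regret per user falls from $D^2\sqrt{KT}$ to $\sqrt{DT}$.
\item We prove that each of the three terms is necessary for every algorithm (Theorem~\ref{thm:lower}). This determines the minimax regret jointly in $N,K,D,T$ and $R$ (Corollary~\ref{cor:minimax}).
\item We determine the minimax regret when preferences are provided after each decision (Theorem~\ref{thm:provided}). Hiding them multiplies the personal $\sqrt T$ term by $\sqrt{K\wedge D}$ and leaves the shared term unchanged.
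\end{itemize}

\section{Problem Formulation}

In each round $t\in[T]$, the users $n=1,\dots,N$ are served in turn. We call the pair $(t,n)$ a \emph{slot}. The learner sees a nonempty set $\mathcal A_t^n\subseteq[K]$ and pulls an arm $a_t^n\in\mathcal A_t^n$. The arm draws a reward vector $r$ and the user draws a preference $c$. The learner observes $r$ and the \emph{rating} $g=c^\top r$.

\begin{assumption}[Rewards]\label{as:r}
Arm $i$ has a fixed, unknown reward distribution on $[0,1]^D$ with mean $\mu_i$.
\end{assumption}

\begin{assumption}[Preferences]\label{as:c}
User $n$ has a fixed, unknown preference distribution on $\mathcal C=\{c\in\mathbb R^D:c\ge0,\ \|c\|_1\le1\}$ with mean $\bar c^{\,n}$.
\end{assumption}

\begin{assumption}[Independence]\label{as:i}
Given the arm, the two draws in a slot are independent of each other and of all earlier slots.
\end{assumption}

Unless stated otherwise, the arm sets are \emph{oblivious}: they are arbitrary but fixed in advance, and revealed one at a time. Remark~\ref{rem:sim} treats the protocol in which all users of a round are served simultaneously.

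\paragraph{Regret.}
Let $v_i^n=(\bar c^{\,n})^\top\mu_i\in[0,1]$. The \emph{gap} of $i\in\mathcal A_t^n$ in slot $(t,n)$ is $\max_{j\in\mathcal A_t^n}v_j^n-v_i^n$, and the regret is
\[
R(T)=\sum_{t=1}^T\sum_{n=1}^N\Big(\max_{j\in\mathcal A_t^n}v_j^n-v^n_{a_t^n}\Big).
\]
The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(KDNT)$.

\paragraph{Preference noise.}
With $c$ drawn from the distribution of user $n$, define
\[
\nu_n^2=\max_{r\in[0,1]^D}\operatorname{Var}(c^\top r)\le\tfrac14 .
\]
Our upper bounds use only Assumptions~\ref{as:r}--\ref{as:i}. The lower bounds hold in the smaller class studied by \citet{cao25}. Let $\mathcal E(R,\sigma)$ consist of the instances in which $r$ and $c$ have independent entries, every centered entry of $c$ is $R$-sub-Gaussian, and every entry of $r$ has variance at least $\sigma^2$. Put $\mathcal E(R)=\bigcup_{\sigma>0}\mathcal E(R,\sigma)$. By Hoeffding's lemma we may assume $R\le1/2$. On $\mathcal E(R)$,
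\begin{equation}\label{eq:nuR}
\nu_n^2\le\nu_R^2:=\min\{R,\ DR^2\}.
\end{equation}
To see this, let $b_d$ be the essential supremum of $c(d)$. Independence gives $\sum_db_d\le1$ and $\nu_n^2=\sum_d\operatorname{Var}c(d)$. The standard deviation of $c(d)$ is at most $\min\{R,b_d\}$, so its variance is at most $\min\{R^2,Rb_d\}$.

\section{A Lower Bound}

We first identify three costs that no algorithm can avoid.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $K,D\ge2$, $N,T\ge1$, $0<R\le1/2$ and $0<\sigma\le1/8$. For every algorithm there is an instance in $\mathcal E(R,\sigma)$, with all arms always available, on which
\[
\E R(T)\ge c_0\min\Big\{NT,\ \sqrt{KNT}+N\nu_R\sqrt{(K\wedge D)T}+N(K\wedge D)\,\one\{\sigma\le\nu_R/28\}\Big\}.
\]
\end{theorem}

The first term is the cost of learning the arms, and it arises even if all preferences are known. The other two are the cost of learning the users, and they arise even if all arm distributions are known. Reward noise does reveal something about a preference in every direction, whichever arm is pulled. Nevertheless, both $\sqrt T$ terms persist when every reward entry has constant variance. The proof, in Appendix~\ref{app:lower}, achieves this by spreading each preference over many objectives with a Hadamard code.

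\section{General Case with Hidden Preference}\label{sec:hidden}

\subsection{Unique Challenges}

\paragraph{Two errors that multiply.}
A confidence ellipsoid for $\bar c^{\,n}$ has a radius that grows with $D$. Evaluating it at an estimate of $\mu_i$ multiplies that radius by the error of the estimate, which produces the first term of \eqref{eq:old}. To match Theorem~\ref{thm:lower}, the two errors must add.

\paragraph{Choosing means but observing samples.}
The learner selects $\mu_i$, but learns about the preference along a random vector $r$. The usual potential argument measures progress in terms of $r$. It has to be converted into a statement about $\mu_i$, even when $\mu_i$ is carried by rare outcomes.

\paragraph{Unknown noise.}
The variance of a rating can be constant even if $\nu_n=0$, because $r$ is random. The relevant noise is $g-(\bar c^{\,n})^\top r$. It is unobserved and its variance depends on $r$. When $D\gg K$, we cannot afford to estimate the whole of $\bar c^{\,n}$ in order to measure it.

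\subsection{Our Algorithm}

Fix a failure probability $\vartheta\in(0,1)$ and put
\[
L=\big\lceil\log(6KDN^2T^2/\vartheta)\big\rceil,\qquad \kappa=\min\{K,\ 8DL\}.
\]
As in \citet{auer02} and \citet{chu}, arms are eliminated through levels $s=1,2,\dots$ that use disjoint data. Level $s$ has parameters
\[
\epsilon_s=2^{-s},\qquad \lambda_s=2^sL,\qquad m_s=4^sL,\qquad \mathcal H_s=\{2^jL:s+1\le j\le2s\}.
\]
The elements of $\mathcal H_s$ range from $2\lambda_s$ to $m_s$ and serve as effective sample sizes.

Each pull is filed in exactly one \emph{buffer}. Level $s$ has a \emph{shared buffer} $B_s$, which collects up to $m_s$ pulls of each arm from any users. Once it has $m_s$ pulls of arm $i$, their average reward vector is denoted $x_i^s$. Level $s$ also has a \emph{personal buffer} $B^n_{s,h}$ for each user $n$ and each $h\in\mathcal H_s$.

\subsubsection*{Key design I: A residual test}

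Take records $(r_\ell,g_\ell)_{\ell\le k}$, weights $w\in\mathbb R^k$ and a scale $\lambda>0$ with $\|\lambda w\|_\infty\le1/2$. Add a dummy coordinate $r_\ell(0)=0$, and let $p_1$ be uniform on $\{0,\dots,D\}$. Run the exponentiated gradient method \citep{kivinen} with step sizes determined by the weights:
\begin{equation}\label{eq:test}
e_\ell=g_\ell-p_\ell^\top r_\ell,\qquad
p_{\ell+1}(d)\propto p_\ell(d)\exp\big(4\lambda^2w_\ell^2e_\ell r_\ell(d)\big),\qquad
Q=\lambda^2\sum_{\ell\le k}w_\ell^2e_\ell^2 .
\end{equation}
Each $p_\ell$ is a probability vector, so $|e_\ell|\le1$. The test \emph{passes} if $Q\le2L$. The statistic $Q$ is an observable substitute for the noise of the particular weighted sum that we want to use.

\subsubsection*{Key design II: Covering an arm by weights}

We estimate each value $v_i^n$ separately. Whether $B^n_{s,h}$ \emph{covers} arm $i$, and the resulting estimate $\hat v_i$, are defined in one of two modes.

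\medskip\noindent\emph{Balancing mode} (used if $K>8DL$). Let $(r_\ell,g_\ell)_{\ell\le k}$ be all records in the buffer. Call $w\in\mathbb R^k$ \emph{$h$-admissible} if $\|w\|_\infty\le1/h$ and $\|w\|_2^2\le1/h$. Arm $i$ is covered if some $h$-admissible $w$ satisfies
\begin{equation}\label{eq:balance}
\Big\|\sum_\ell w_\ell r_\ell-x_i^s\Big\|_\infty\le2\epsilon_s .
\end{equation}
We then take the such vector $w$ of least Euclidean norm and set $\hat v_i=\sum_\ell w_\ell g_\ell$. Empty sums are zero. Weights of this kind come from causal inference \citep{zubizarreta,athey}. Since $\|\bar c^{\,n}\|_1\le1$, the error in $x_i^s$ enters $\hat v_i$ with coefficient at most one.

\medskip\noindent\emph{Direct mode} (used if $K\le8DL$). Arm $i$ is covered if the buffer holds $h$ pulls of $i$. We use these $h$ records with $w_\ell=1/h$, and set
\[
\hat v_i=\frac1h\sum_{\ell\le h}\big(e_\ell+p_\ell^\top x_i^s\big),\qquad x_i^s(0)=0.
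\]
This is a control-variate estimate, in the spirit of \citet{verma}, whose coefficients are learned online.

\medskip
In either mode, \eqref{eq:test} is run with $\lambda=\lambda_s$ on the records and weights of arm $i$, in order of arrival. We write $Q_i$ for its statistic. Coverage never depends on the ratings in the buffer. Those ratings only determine where a slot goes after it has left the buffer.

\begin{algo}[Shared elimination with residual tests]\label{alg}
Start with empty buffers. In slot $(t,n)$, set $A=\mathcal A_t^n$ and do the following for $s=1,2,\dots$, breaking ties by arm index.
\begin{enumerate}
\item If some $i\in A$ has fewer than $m_s$ pulls in $B_s$, pull it, file the result in $B_s$, and end the slot.
\item For $h\in\mathcal H_s$ in increasing order:
\begin{enumerate}
\item If some $i\in A$ is not covered by $B^n_{s,h}$, pull it, file the result in $B^n_{s,h}$, and end the slot.
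\item Compute $\hat v_i$ and $Q_i$ for all $i\in A$. If $\max_{i\in A}Q_i\le2L$ or $h=m_s$, go to step 3.
\end{enumerate}
\item Replace $A$ by $\{i\in A:\hat v_i\ge\max_{j\in A}\hat v_j-12\epsilon_s\}$.
\end{enumerate}
\end{algo}

Step 2 is reached only when $m_s\le NT$, hence only at levels $s\le S:=\lfloor\log_4(NT)\rfloor\le L$. So every slot ends with a pull. It requires at most $KL^2$ runs of \eqref{eq:test} and at most $KL^2$ convex quadratic programs, each with at most $T$ variables and $O(T+D)$ linear constraints.

\subsection{Theoretical Results}

The first lemma shows that a passed test certifies accuracy, and that the test passes when the noise is small.

\begin{lemma}\label{lem:test}
Let $(r_\ell,g_\ell)_{\ell\le k}$ take values in $[0,1]^D\times[0,1]$ and be adapted to a filtration $(\F_\ell)$. Let $w$ be deterministic with $\|\lambda w\|_\infty\le1/2$. Suppose that, for some $\bar c\in\mathcal C$, the variables $\xi_\ell=g_\ell-\bar c^\top r_\ell$ satisfy $\E[\xi_\ell^2\mid\F_{\ell-1}]\le\nu^2$. With probability at least $1-3e^{-L}$,
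\[
\Big|\sum_\ell w_\ell\big(e_\ell-\E[e_\ell\mid\F_{\ell-1}]\big)\Big|\le\frac{Q+L}{\lambda}
\qquad\text{and}\qquad
Q\le L+3\nu^2\lambda^2\|w\|_2^2 .
\]
\end{lemma}

The second lemma shows that pulling an uncovered arm makes progress, whatever its reward distribution. Given $h\ge1$ and $r_1,\dots,r_k\in[0,1]^D$, put $\gamma=h^{-1/2}$, $V_0=\gamma^2I$ and
\[
u_\ell=\|r_\ell\|_{V_{\ell-1}^{-1}},\qquad
\omega_\ell=\min\{1,\gamma/u_\ell\},\qquad
V_\ell=V_{\ell-1}+\omega_\ell r_\ell r_\ell^\top ,
\]
with $\omega_\ell=1$ if $u_\ell=0$. Let $\phi(u)=\min\{1,u^2,\gamma u\}$. The $\omega_\ell$ are the uncertainty weights of \citet{he}; here they occur only in the analysis.

\begin{lemma}\label{lem:cover}
We have $\sum_{\ell\le k}\phi(u_\ell)\le2D\log(1+kh)$. Moreover, let $r$ be any random vector in $[0,1]^D$ with mean $\mu$. If
\[
\E\,\phi\big(\|r\|_{V_k^{-1}}\big)\le\frac3{4h},
\]
then some $h$-admissible $w$ satisfies $\|\sum_\ell w_\ell r_\ell-\mu\|_\infty\le2/h$.
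\end{lemma}

Together they control every personal buffer.

\begin{lemma}\label{lem:good}
With probability at least $1-\vartheta$, the following hold for every personal buffer $B^n_{s,h}$.
\begin{enumerate}
\item[(a)] Whenever $\hat v_i$ and $Q_i$ are computed from it,
\[
|\hat v_i-v_i^n|\le3\epsilon_s+\frac{Q_i+L}{\lambda_s},
\qquad
Q_i\le L+\frac{3\nu_n^2m_s}{h}\,L .
\]
\item[(b)] It never holds more than $\kappa h$ records.
\end{enumerate}
\end{lemma}

We can now state the main result. Let $\Delta_i$ be the smallest positive gap of arm $i$ over all slots, and let $\Delta^n$ be the smallest positive gap over all arms and slots of user $n$. An empty minimum is $\infty$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:r}--\ref{as:i}, with probability at least $1-\vartheta$, Algorithm~\ref{alg} satisfies both
\begin{align}
R(T)&\le144\sqrt{KNTL}+500\sqrt{\kappa TL}\,\sum_{n=1}^N\nu_n+192N\kappa L^2,\label{eq:main}\\
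R(T)&=O\Big(\sum_{i=1}^K\frac{L}{\Delta_i}+\sum_{n=1}^N\frac{\kappa\nu_n^2L}{\Delta^n}+N\kappa L^2\Big).\label{eq:gap}
\end{align}
If direct mode is used regardless of $K$, both bounds hold with $\kappa=K$, even when the arm sets are chosen adaptively from the history.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. Taking $\vartheta=1/(2NT)$ and using \eqref{eq:nuR}, the trivial bound $R(T)\le NT$ and Theorem~\ref{thm:lower} gives the minimax rate.

\begin{corollary}\label{cor:minimax}
For all $K,D\ge2$, $N,T\ge1$ and $0<R\le1/2$, the minimax expected regret over $\mathcal E(R)$ with hidden preference is
\[
\widetilde\Theta\Big(\min\Big\{NT,\ \sqrt{KNT}+N\sqrt{\min\{R,DR^2\}\,(K\wedge D)\,T}+N(K\wedge D)\Big\}\Big).
\]
For $0<\nu\le1/2$, the same holds over all instances with $\max_n\nu_n\le\nu$, with $\nu^2$ in place of $\min\{R,DR^2\}$.
\end{corollary}

For the lower bound in the last sentence, choose $R$ with $\nu_R=\nu$ and use \eqref{eq:nuR}.

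\begin{remark}[Comparison]
Relative to \eqref{eq:old}, the arm term improves from $N\sqrt{KT}$ to $\sqrt{KNT}$. The preference term improves from $NRD^2\sqrt{KT}$ to at most $NRD\sqrt T$. The additive term improves from $NKD^4/\sigma^4$ to $N(K\wedge D)$.

\citet{cao26} take preferences in $[0,B]^D$, and their bound contains the term $NBD^{3/2}\sqrt{KT\log T}$. After dividing ratings by $BD$, Theorem~\ref{thm:upper} applies to their model. Since $\kappa\le K$, its $\sqrt T$ terms are then $O(NBD\sqrt{KTL})$ at worst. So the $\sqrt{T\log T}$ rate is attained without queries.
\end{remark}

\begin{remark}[Simultaneous service]\label{rem:sim}
Suppose all $N$ arms of a round must be chosen before any of its feedback arrives. Then Theorem~\ref{thm:upper} holds with an extra term $48NK$, and Corollary~\ref{cor:minimax} holds with its last term $N(K\wedge D)$ replaced by $NK$. See Appendix~\ref{app:sim}.
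\end{remark}

\section{A Special Case with Provided Preference}\label{sec:provided}

Now suppose that the learner also observes $c$ after each pull. A single record then yields a rating for every arm. We say that $B^n_{s,h}$ covers all arms once it holds $h$ preferences $c_1,\dots,c_h$. For arm $i$, we set $\hat v_i=h^{-1}\sum_\ell c_\ell^\top x_i^s$ and run \eqref{eq:test} on the records $(x_i^s,c_\ell^\top x_i^s)$ with $w_\ell=1/h$. The rest of Algorithm~\ref{alg} is unchanged.

\begin{theorem}\label{thm:provided}
With provided preference, this algorithm satisfies \eqref{eq:main} and \eqref{eq:gap} with $\kappa=1$, with probability at least $1-\vartheta$, even for adaptive arm sets. For $K,D\ge2$ and $0<R\le1/2$, the minimax expected regret over $\mathcal E(R)$ is
\[
\widetilde\Theta\big(\min\{NT,\ \sqrt{KNT}+N\nu_R\sqrt T+N\}\big).
\]
\end{theorem}

\begin{remark}
Theorem~2 of \citet{cao25} has an inverse-gap term for each of the $NK$ user--arm pairs. Here there are $K+N$ such terms, together with a gap-free term $O(NL^2)$. The proof is in Appendix~\ref{app:provided}.
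\end{remark}

\section{Conclusion}

The minimax regret of PAMO-MAB is the sum of a shared cost for the arms and a personal cost for each user, and a polynomial-time algorithm attains it up to logarithmic factors. We have not determined the exact logarithmic factors. For adaptively chosen arm sets and hidden preference, our bounds match when $K\le D$, and we leave the case $K\gg D$ open.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Preference-aware learning.}
The model, and the idea of pooling reward vectors across users, are due to \citet{cao25}. That paper and \citet{cao26} are the closest to ours. \citet{wu} study multi-objective reinforcement learning with preferences announced before each episode, so that no preference has to be inferred.

\paragraph{Linear bandits.}
With known arm means, each user faces a finite-armed linear bandit. Layered elimination then gives $\widetilde O(\sqrt{DT})$ regret for oblivious arm sets \citep{auer02,chu}. \citet{zhao} combine layers with uncertainty weights to adapt to unknown variances, with a leading term linear in the dimension. \citet{jin} shows that adaptively chosen features make linear bandits polynomially harder. Those features are not restricted to a fixed pool of $K$ arms, so that result does not settle the adaptive case here.

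\paragraph{Information observed after the action.}
\citet{lamprier} and \citet{wang} study linear bandits whose features must themselves be estimated, and the latter extend the elliptical potential lemma to noisy features. \citet{verma} use auxiliary observations with known means as control variates. In causal bandits, a post-action variable with known marginals can replace the number of arms by the number of its values \citep{lu,bilodeau}, and \citet{liu} show limitations when the marginals are unknown. In our setting the means are unknown, but the cost of learning them is divided among the users.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Hel(P,P')=1-\int\sqrt{dP\,dP'}$. This quantity is subadditive over products, does not increase under measurable maps, and satisfies $\mathrm{TV}\le\sqrt{2\Hel}$. We use a Hellinger form of the argument of \citet{acfs}, because translates of a compactly supported density have infinite relative entropy.

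\begin{lemma}\label{lem:needle}
Let $2\le q\le K$. Consider bandit environments $0,1,\dots,q$, where arm $i$ in environment $j$ yields an observation with law $P_{j,i}$. Suppose that, for all $j\in[q]$ and $i\ne j$,
\[
\Hel(P_{0,j},P_{j,j})\le\alpha,\qquad \Hel(P_{0,i},P_{j,i})\le\alpha'.
\]
Let $T_j$ count the pulls of arm $j$ in $H$ steps, and let $M=\lfloor3H/(2q)\rfloor$. If $M\alpha+H\alpha'\le1/72$, then every policy satisfies $q^{-1}\sum_{j=1}^q\E_j[H-T_j]\ge H/24$.
\end{lemma}

\begin{proof}
We may assume that the policy is deterministic and that $\alpha,\alpha'\le1$. Fix $j$. Stop the experiment after $H$ steps, or just before the $(M+1)$-st pull of $j$ if that comes first. The event $E_j=\{T_j\le M\}$ is determined by the stopped transcript.

Consider a history with $H'$ steps and $M'$ permitted pulls of $j$ remaining. By induction on $H'$, the affinity $1-\Hel$ between the laws of its continuation in environments $0$ and $j$ is at least $(1-\alpha)^{M'}(1-\alpha')^{H'}$. Hence the stopped transcripts have $\Hel\le1/72$, and $\PP_j(E_j)\ge\PP_0(E_j)-1/6$.

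By Markov's inequality, $q^{-1}\sum_j\PP_0(E_j^c)\le H/(q(M+1))\le2/3$. Therefore $q^{-1}\sum_j\PP_j(E_j)\ge1/6$. On $E_j$ we have $H-T_j\ge H/4$.
\end{proof}

It suffices to prove each term of Theorem~\ref{thm:lower} separately, truncated at $NT$.

\paragraph{Step 1 (The shared term).}
Give every user the constant preference $(1,0,\dots,0)$. In environment $0$, all reward entries are independent Bernoulli$(1/2)$ variables. In environment $j\in[K]$, the first entry of arm $j$ has mean $1/2+\Delta$ instead, where $\Delta=\min\{1/4,\frac1{15}\sqrt{K/(NT)}\}$. All reward variances are at least $3/16\ge\sigma^2$.

Apply Lemma~\ref{lem:needle} with $q=K$, $H=NT$, $\alpha=2\Delta^2$ and $\alpha'=0$. We have $M\alpha\le1/75$. So some environment has expected regret at least $\Delta NT/24=\Omega(\min\{NT,\sqrt{KNT}\})$.

\paragraph{Step 2 (Instances for the personal terms).}
Let $q$ be the largest power of two with $q\le K$ and $J:=2(q-1)\le D$. Then $q\ge\max\{2,(K\wedge D)/4\}$ and $J\ge q$. Take the Sylvester--Hadamard matrix of order $q$, delete its all-ones column, and replace each entry $x$ by the pair $(x,-x)$. Pad the rows with zeros to obtain $u_1,\dots,u_q\in\mathbb R^D$, and set $u_i=0$ for $q<i\le K$. For distinct $i,j\le q$,
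\[
\|u_j\|_2^2=J,\qquad u_i^\top u_j=-2 .
\]
Let $a$ be the indicator vector of the first $J$ coordinates.

Let $m$ be the largest even integer not exceeding $\min\{D,1/R\}$. Put $b=3R/4$ and $\rho^2=mb^2$. Since $m\ge\frac12\min\{D,1/R\}$, we have $\rho\ge\nu_R/2$. Let $\zeta\in\mathbb R^D$ have its first $m$ entries independent with density $f(x)=(2/b)\sin^2(\pi x/b)$ on $[0,b]$, and its other entries zero. Let $z$ be independent of $\zeta$ and uniform on $\{\pm1\}^D$. For a parameter $\theta\in(0,1]$, the reward of arm $i$ and the preference of a user of \emph{type} $j\in[q]$ are
\begin{equation}\label{eq:hard}
r=\tfrac12\one+\tfrac18u_i+\sigma z,\qquad c=\frac{a+\theta u_j}{4J}+\zeta .
\end{equation}
Then $r\in[1/4,3/4]^D$, $c\ge0$ and $\|c\|_1\le1/4+mb\le1$. Each entry of $c$ ranges over an interval of length at most $b$. So the instance lies in $\mathcal E(R,\sigma)$.

The pairing of coordinates gives $\one^\top u_i=a^\top u_i=(\E\zeta)^\top u_i=0$. Thus the value of arm $i$ for type $j$ is a constant plus $\theta u_j^\top u_i/(32J)$. Every arm other than $j$ has gap at least $\theta/32$.

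\paragraph{Step 3 (Information in one pull).}
Define a reference environment $0$ with the same reward vectors and with rating
\[
g=\frac{a^\top r}{4J}+\zeta^\top r-\frac{\theta}{16J}\one\{i\le q\}
\]
for arm $i$. It is used only for comparison and need not be a PAMO-MAB instance. Given $i$ and $r$, which determine $z$, the rating of type $j$ is the reference rating translated by
\[
y=\frac{\theta(J+2)}{32J}\one\{i=j\}+\frac{\theta\sigma}{4J}u_j^\top z,
\qquad\text{where}\quad
\E y^2\le\frac{\theta^2}{256}\one\{i=j\}+\frac{\theta^2\sigma^2}{16q}.
\]
The function $\psi=\sqrt f$, extended by zero, is absolutely continuous on $\mathbb R$ with $\|\psi'\|_2^2=\pi^2/b^2$. Hence
\begin{equation}\label{eq:shift}
\Hel\big(f,f(\cdot-x)\big)=\tfrac12\|\psi-\psi(\cdot-x)\|_2^2\le\frac{\pi^2x^2}{2b^2}.
\end{equation}
To translate $\zeta^\top r$ by $y$, translate each of the $m$ random entries of $\zeta$ by $y/\sum_{d\le m}r(d)$, which is at most $4|y|/m$ in absolute value. So the conditional laws of the rating have $\Hel\le8\pi^2y^2/\rho^2\le80y^2/\rho^2$. Averaging over $r$ and using $\sigma\le1/8$, we may take
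\[
\alpha=\frac{\theta^2}{2\rho^2},\qquad \alpha'=\frac{5\theta^2\sigma^2}{q\rho^2}
\]
in Lemma~\ref{lem:needle}.

\paragraph{Step 4 (Summing over users).}
Draw the users' types independently and uniformly from $[q]$. The arm distributions do not depend on the types. For a fixed user, all other users can therefore be simulated by internal randomness, and the algorithm induces a single-user policy. Whenever Lemma~\ref{lem:needle} applies with $H\le T$, the total regret averaged over types is at least $N\theta H/768$.

First take $H=T$ and $\theta=\min\{1,\frac\rho9\sqrt{q/T}\}$. Then $M\alpha+H\alpha'\le T\theta^2/(q\rho^2)\le1/81$. The regret is $\Omega(N\min\{T,\nu_R\sqrt{(K\wedge D)T}\})$.

Next suppose $\sigma\le\nu_R/28$, so that $\sigma\le\rho/14$. Take $\theta=1$ and $H=\min\{T,q/2\}$. Then $M=0$ and $H\alpha'\le5/392<1/72$. The regret is $\Omega(N\min\{T,K\wedge D\})$. \qed

\section{Analyses for Section~\ref{sec:hidden} (Hidden Preference)}\label{app:upper}

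\subsection{Proof of Lemma~\ref{lem:test} (Residual Test)}

Write $\E_\ell=\E[\,\cdot\mid\F_{\ell-1}]$. We use the inequality $\exp(x-x^2)\le1+x$ for $x\ge-1/2$, as in \citet{cms}. For $X_\ell=\pm\lambda w_\ell e_\ell$ it gives $\E_\ell\exp(X_\ell-X_\ell^2)\le\exp(\E_\ell X_\ell)$. So $\exp\sum_\ell(X_\ell-\E_\ell X_\ell-X_\ell^2)$ has expectation at most one. Markov's inequality for both signs proves the first claim, except with probability $2e^{-L}$.

For the second claim, extend $\bar c$ to a probability vector using the dummy coordinate, and put $\eta_\ell=4\lambda^2w_\ell^2\le1$. Hoeffding's lemma and the identity $(\bar c-p_\ell)^\top r_\ell=e_\ell-\xi_\ell$ give
\begin{align*}
\mathrm{KL}(\bar c\,\|\,p_\ell)-\mathrm{KL}(\bar c\,\|\,p_{\ell+1})
&=\eta_\ell e_\ell\,\bar c^\top r_\ell-\log\sum_dp_\ell(d)\exp\big(\eta_\ell e_\ell r_\ell(d)\big)\\
&\ge\eta_\ell e_\ell(e_\ell-\xi_\ell)-\tfrac18\eta_\ell^2e_\ell^2
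\ \ge\ \eta_\ell\big(\tfrac38e_\ell^2-\tfrac12\xi_\ell^2\big).
\end{align*}
Since $\mathrm{KL}(\bar c\,\|\,p_1)\le\log(D+1)\le L$, summing gives $\frac32Q\le L+\frac12\sum_\ell\eta_\ell\xi_\ell^2$. We have $\eta_\ell\xi_\ell^2\in[0,1]$. By Lemma~\ref{lem:chernoff}, $\sum_\ell\eta_\ell\xi_\ell^2\le8\nu^2\lambda^2\|w\|_2^2+L$ except with probability $e^{-L}$. Hence $Q\le L+\frac83\nu^2\lambda^2\|w\|_2^2$. \qed

\subsection{Proof of Lemma~\ref{lem:cover} (Coverage or Progress)}

The first claim is the elliptical potential argument \citep{abbasi}. We have $\phi(u_\ell)=\min\{1,\omega_\ell u_\ell^2\}\le2\log(1+\omega_\ell u_\ell^2)$ and $\det V_\ell=(1+\omega_\ell u_\ell^2)\det V_{\ell-1}$. Also $\operatorname{tr}V_k\le D(\gamma^2+k)$, so $\det V_k/\det V_0\le(1+kh)^D$.

For the second claim, write $V=V_k$ and $u=\|r\|_{V^{-1}}$, and let $F=\{u>1/\gamma\}$. On $F$ we have $\phi(u)=1$, so $\PP(F)\le\gamma^2$. The truncated mean $\mu'=\E[r\one_{F^c}]$ therefore satisfies $\|\mu-\mu'\|_\infty\le\gamma^2$. On $F^c$ we have $\phi(u)=\min\{u^2,\gamma u\}\ge\gamma u-\gamma^2/4$. By Jensen's inequality,
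\[
\|\mu'\|_{V^{-1}}\le\E[u\one_{F^c}]\le\frac{\E\phi(u)}{\gamma}+\frac\gamma4\le\gamma .
\]
Set $w_\ell=\omega_\ell r_\ell^\top V^{-1}\mu'$. Since $V\succeq V_{\ell-1}$, we get $|w_\ell|\le\omega_\ell u_\ell\gamma\le\gamma^2$. Since $\omega_\ell\le1$,
\[
\|w\|_2^2\le\sum_\ell\omega_\ell\big(r_\ell^\top V^{-1}\mu'\big)^2\le\|\mu'\|_{V^{-1}}^2\le\gamma^2 .
\]
So $w$ is $h$-admissible. Finally, $\sum_\ell w_\ell r_\ell=\mu'-\gamma^2V^{-1}\mu'$, and $V\succeq\gamma^2I$ gives $\|\gamma^2V^{-1}\mu'\|_2\le\gamma\|\mu'\|_{V^{-1}}\le\gamma^2$. The total error is at most $2\gamma^2=2/h$. \qed

\subsection{Proof of Lemma~\ref{lem:good} (Uniform Control of the Buffers)}

Generate the randomness in advance. For each buffer and arm, draw an independent \emph{tape} of i.i.d.\ reward vectors of that arm. For each personal buffer and arm, also draw an independent tape of i.i.d.\ preferences of the buffer's user. A pull reads the next unused entries on the tapes of its buffer and arm. Preferences for shared pulls are drawn separately and are never used. Since the arm and the buffer are selected before the pull, this construction has the correct law.

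\paragraph{Step 1 (Shared estimates).}
Define $x_i^s$ from the first $m_s$ entries of its tape, whether or not they are ever read. By Hoeffding's inequality,
\begin{equation}\label{eq:shared}
\|x_i^s-\mu_i\|_\infty\le\epsilon_s\qquad\text{for all }i\in[K],\ s\le S,
\end{equation}
except with probability $2KSDe^{-2L}\le2KSe^{-L}$.

For the next steps fix $B=B^n_{s,h}$ with $s\le S$, and write $\bar c=\bar c^{\,n}$. In both modes the weights are $h$-admissible. Since $h\ge2\lambda_s$ and $\lambda_s^2=Lm_s$, they satisfy $\|\lambda_sw\|_\infty\le1/2$ and $\lambda_s^2\|w\|_2^2\le Lm_s/h$.

\paragraph{Step 2 (Direct mode).}
Claim (b) holds with $\kappa=K$, because each arm is filed in $B$ at most $h$ times. For (a), apply Lemma~\ref{lem:test} to the first $h$ entries on the tapes of $(B,i)$. They are i.i.d., with $\E\xi_\ell^2\le\nu_n^2$ and $\E[e_\ell\mid\F_{\ell-1}]=(\bar c-p_\ell)^\top\mu_i$. Hence
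\[
\hat v_i-v_i^n=\frac1h\sum_\ell\big(e_\ell-\E[e_\ell\mid\F_{\ell-1}]\big)+\frac1h\sum_\ell p_\ell^\top(x_i^s-\mu_i).
\]
Under \eqref{eq:shared}, the last term is at most $\epsilon_s$ in absolute value. This proves (a) for $B$, with additional failure probability at most $3Ke^{-L}$. These events depend only on the tapes, so the argument allows adaptive arm sets.

\paragraph{Step 3 (Balancing mode: independence).}
Call a buffer \emph{upstream} if it has level below $s$, or is $B_s$, or is $B^n_{s,h'}$ with $h'<h$. In any slot, of any user, the algorithm never inspects an upstream buffer after inspecting a buffer that is not upstream. The arm sets are fixed. So, by induction on the slots, the upstream tapes determine the contents of all upstream buffers, the slots that reach $B$, and the active set $A$ at each such slot.

At a slot that reaches $B$, whether a pull is filed there, and which arm is pulled in that case, depend only on $A$, the vectors $x_i^s$ and the reward vectors already in $B$. Let $\mathcal G$ be generated by all tapes except the preference tapes of $B$. It follows that the number of records ever filed in $B$, their arms and their reward vectors are $\mathcal G$-measurable. So are the weights chosen for each arm and each prefix of these records. Given $\mathcal G$, the preferences in the records occupy fixed, distinct tape positions, and are therefore i.i.d.

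\paragraph{Step 4 (Balancing mode: accuracy).}
Condition on $\mathcal G$. Fix a nonempty prefix of the records and an arm $i$ that it covers, and let $\F_\ell$ reveal the first $\ell$ preferences. Then $\xi_\ell$ has conditional mean zero and conditional variance at most $\nu_n^2$. Since $p_\ell^\top r_\ell$ is $\F_{\ell-1}$-measurable, $e_\ell-\E[e_\ell\mid\F_{\ell-1}]=\xi_\ell$. Moreover,
\[
\hat v_i-v_i^n=\sum_\ell w_\ell\xi_\ell+\bar c^\top\Big(\sum_\ell w_\ell r_\ell-\mu_i\Big).
\]
By \eqref{eq:balance} and \eqref{eq:shared}, the last term is at most $3\epsilon_s$ in absolute value. Lemma~\ref{lem:test} and a union bound over at most $T$ prefixes and $K$ arms prove (a) for $B$, with additional failure probability at most $3KTe^{-L}$. For the empty prefix, both the noise sum and $Q_i$ vanish.

\paragraph{Step 5 (Balancing mode: size).}
Here we use the natural filtration of the slots, without conditioning on $\mathcal G$. Form the matrices $V_\ell$ from the records of $B$. Let $X_\tau=\phi(u_\ell)$ if slot $\tau$ files the $\ell$-th record of $B$, and let $X_\tau=0$ if it files nothing in $B$. The final size $k$ of $B$ is at most $T$, and $h\le NT$ if $B$ is ever reached. So Lemma~\ref{lem:cover} gives $\sum_\tau X_\tau\le2DL$. By Lemma~\ref{lem:chernoff}, except with probability $e^{-L}$,
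\[
\sum_\tau\E[X_\tau\mid\text{past}]\le4DL+2L\le6DL .
\]
Suppose \eqref{eq:shared} holds and slot $\tau$ files arm $i$ in $B$. Then $i$ is uncovered, so no $h$-admissible combination of the records lies within $\epsilon_s$ of $\mu_i$. Since $2/h\le\epsilon_s$, Lemma~\ref{lem:cover} gives $\E[X_\tau\mid\text{past}]>3/(4h)$. Therefore $3k/(4h)\le6DL$, that is, $k\le8DLh$.

\paragraph{Step 6 (Union bound).}
There are at most $NS^2\le N^2T$ personal buffers with $s\le S$. The total failure probability is at most
\[
\big(2KS+N^2T(3KT+1)\big)e^{-L}\le6KN^2T^2e^{-L}\le\vartheta .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (Regret Analysis)}

We work on the event of Lemma~\ref{lem:good}. The rest of the argument is deterministic, so it also proves the statement about adaptive arm sets in direct mode.

\paragraph{Step 1 (Regret of one pull).}
By Lemma~\ref{lem:good}(a), all tests in $B^n_{s,h}$ pass if $h\ge3\nu_n^2m_s$. This includes $h=m_s$, because $\nu_n^2\le1/4$. So every estimate used in step 3 of the algorithm has $Q_i\le2L$, and its error is at most $3\epsilon_s+3L/\lambda_s=6\epsilon_s$.

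Consequently, an optimal arm of the slot is never eliminated, and every survivor of level $s$ has gap at most $24\epsilon_s=48\epsilon_{s+1}$. All gaps are at most $1\le48\epsilon_1$. Thus a pull filed at level $s$ has gap at most $48\epsilon_s$.

\paragraph{Step 2 (Counting pulls).}
The buffer $B_s$ receives at most $L4^s$ pulls of each arm. User $n$ reaches $B^n_{s,h}$ only if $h=2\lambda_s$ or a test failed at $h/2$. Hence $h\le\max\{2\lambda_s,6\nu_n^2m_s\}$. By Lemma~\ref{lem:good}(b) and a geometric sum, the number of personal pulls of user $n$ at level $s$ is at most
\begin{equation}\label{eq:count}
4\kappa L\,2^s+12\kappa L\nu_n^2\,4^s .
\end{equation}

\paragraph{Step 3 (The gap-free bound).}
Lemma~\ref{lem:sum} with $G=KL$ and $H=NT$ bounds the regret of the shared pulls by $144\sqrt{KNTL}$.

For user $n$, divide the personal pulls of each level into two groups whose sizes are bounded by the two terms of \eqref{eq:count}. The first groups cost at most $48\cdot4\kappa LS\le192\kappa L^2$ in total. Lemma~\ref{lem:sum} with $G=12\kappa L\nu_n^2$ and $H=T$ bounds the cost of the second groups by $144\sqrt{12\kappa L\nu_n^2T}\le500\nu_n\sqrt{\kappa TL}$. Summing over users proves \eqref{eq:main}.

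\paragraph{Step 4 (The gap-dependent bound).}
A shared pull of arm $i$ at level $s$ has positive gap only if $2^s\le48/\Delta_i$. These pulls cost at most $\sum_{2^s\le48/\Delta_i}48L2^s=O(L/\Delta_i)$. Likewise, the second groups of user $n$ contribute only at levels with $2^s\le48/\Delta^n$, and cost $O(\kappa L\nu_n^2/\Delta^n)$. The first groups are bounded as before. This proves \eqref{eq:gap}. \qed

\subsection{Proof of Remark~\ref{rem:sim} (Simultaneous Service)}\label{app:sim}

Process all users against the buffers as they stand at the start of the round. Afterwards file the pulls in user order, discarding shared pulls beyond the quota $m_s$. A personal buffer still receives at most one record per round, and the upstream buffers still evolve from their own tapes alone. So the proof of Lemma~\ref{lem:good} is unchanged. For each pair $(s,i)$, pulls are discarded in at most one round. They add at most $\sum_s48\epsilon_sNK\le48NK$ to the regret.

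Theorem~\ref{thm:lower} remains valid, since the learner has less information. For the term $NK$, give all users the preference $(1,0,\dots,0)$. In round $t\le\min\{T,\lfloor K/2\rfloor\}$, offer only arms $2t-1$ and $2t$. Their first entries are Bernoulli with means $1/4$ and $3/4$, in an independent random order for each $t$. All other entries are Bernoulli$(1/2)$. Each of these rounds costs $N/4$ in expectation. \qed

\section{Analyses for Section~\ref{sec:provided} (Provided Preference)}\label{app:provided}

\paragraph{Upper bound.}
Give each personal buffer a single preference tape. The buffer holds at most $h$ records, so Lemma~\ref{lem:good}(b) holds with $\kappa=1$. Condition on the shared tapes. The records $(x_i^s,c_\ell^\top x_i^s)_{\ell\le h}$ then satisfy the hypotheses of Lemma~\ref{lem:test} with $\nu=\nu_n$, and $e_\ell-\E[e_\ell\mid\F_{\ell-1}]=\xi_\ell$. Also
\[
\hat v_i-v_i^n=\frac1h\sum_\ell\xi_\ell+(\bar c^{\,n})^\top(x_i^s-\mu_i).
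\]
With \eqref{eq:shared} and the same union bound, this gives Lemma~\ref{lem:good}(a) on an event that depends only on the tapes. The proof of Theorem~\ref{thm:upper} now applies with $\kappa=1$.

\paragraph{Lower bound.}
Step 1 of Appendix~\ref{app:lower} uses known preferences, so it still gives the term $\sqrt{KNT}$.

For the other terms, use \eqref{eq:hard} with $\sigma=1/8$, $q=2$ and $J=m$. Let $u_1=-u_2$ alternate between $1$ and $-1$ on the first $m$ coordinates and vanish elsewhere, and let $u_i=0$ for $i>2$. As before, the instance lies in $\mathcal E(R)$ and every wrong arm has gap at least $\theta/32$. Take $\theta=0$ as the reference environment. Each type translates $m$ entries of $c$ by $\pm\theta/(4m)$. By \eqref{eq:shift}, the laws of the full observation $(r,c)$ have $\Hel\le\theta^2/(3\rho^2)$ for every arm.

Lemma~\ref{lem:needle} therefore applies with $H=T$ and $\theta=\min\{1,\rho/(9\sqrt T)\}$. Summing over users with independent types gives $\Omega(N\min\{T,\nu_R\sqrt T\})$. With $\theta=1$, the first pull of each user is wrong with probability at least $1/2$, which gives $\Omega(N)$. \qed

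\section{Supplemental Lemmas}

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_k\in[0,1]$ be adapted to $(\F_\ell)$, and let $Y_\ell=\E[X_\ell\mid\F_{\ell-1}]$. Each of the inequalities
\[
\sum_\ell X_\ell\le2\sum_\ell Y_\ell+L,\qquad \sum_\ell Y_\ell\le2\sum_\ell X_\ell+2L
\]
holds with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum_\ell(X_\ell-2Y_\ell)$ and $\exp\sum_\ell(Y_\ell/2-X_\ell)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $G\ge0$ and $H>0$. If $0\le k_s\le G4^s$ for all $s\ge1$ and $\sum_sk_s\le H$, then $\sum_s2^{-s}k_s\le3\sqrt{GH}$.
\end{lemma}

\begin{proof}
Assume $G>0$ and put $x=\sqrt{H/G}$. The terms with $2^s\le x$ sum to at most $2Gx$, and the others to at most $H/x$.
\end{proof}

\end{document}
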